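\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,hyperref}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ad}{\mathrm{add}}
\newcommand{\WD}{\mathrm{wd}}
\newcommand{\GF}{\mathrm{gf}}
\numberwithin{equation}{section}

\title{Weight Decay and Early Stopping Dominate the Add-$\lambda$ Estimator\\ on Every Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the Add-$\lambda$ estimator of a discrete distribution with weight decay and with early-stopped gradient flow on softmax logits. For each $\lambda>0$ we give explicit tunings under which the expected Kullback-Leibler error of both methods is at most an absolute constant times that of Add-$\lambda$, for \textbf{every} signal, \textbf{every} dimension $p$ and \textbf{every} sample size $N$. The reverse comparison can fail by a factor of order $N$. Under the best deterministic tuning, weight decay still dominates, while early stopping loses a factor whose worst-case order is exactly $\log\log p$.
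\end{abstract}

\section{Introduction}

This paper compares three standard ways of regularizing the empirical distribution of a discrete sample.

Let $N\ge1$ and $p\ge2$, and let $\Delta_p$ be the probability simplex in $\mathbb R^p$. We observe $N$ independent draws from a signal $\beta^\star\in\Delta_p$. Write $N_j$ for the number of occurrences of symbol $j$, $y=(N_j/N)_{j\le p}$ for the empirical distribution and $u$ for the uniform distribution. Errors are measured by
\[
\KL(v\|v')=\sum_{j=1}^p d(v_j,v_j'),\qquad d(r,s)=r\log\frac rs-r+s\ge0 .
\]
The \emph{Add-$\lambda$ estimator} is
\[
\widehat\beta^{\lambda}=\Bigl(\frac{N_j+\lambda}{N+\lambda p}\Bigr)_{j\le p}=(1-w)y+wu,\qquad w=\frac{\lambda p}{N+\lambda p}.
\]

In machine learning a distribution is usually written through logits, as $\pi_j(\theta)=e^{\theta_j}/\sum_ke^{\theta_k}$, and fitted with the cross-entropy $\mathcal L(\theta)=-\sum_jy_j\log\pi_j(\theta)$. In that language Add-$\lambda$ is label smoothing \cite{malagutti}. Two common alternatives are \emph{weight decay} and \emph{early-stopped gradient flow}:
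\begin{equation}\label{eq:def}
\theta^{\WD}(t)=\argmin_{\theta\in\mathbb R^p}\Bigl\{\mathcal L(\theta)+\frac{\|\theta\|_2^2}{2t}\Bigr\},
\qquad
\frac{\mathrm d}{\mathrm dt}\theta^{\GF}(t)=-\nabla\mathcal L(\theta^{\GF}(t))=y-\pi(\theta^{\GF}(t)),
\end{equation}
with $\theta^{\WD}(0)=\theta^{\GF}(0)=0$. They give the estimators $\widehat\beta^{\WD}(t)=\pi(\theta^{\WD}(t))$ and $\widehat\beta^{\GF}(t)=\pi(\theta^{\GF}(t))$.

Shang \cite{shang} recently determined the risk of $\widehat\beta^\lambda$, up to absolute constants, for all $\beta^\star,p,N$ and $\lambda$. A lower bound that holds at every signal makes it possible to ask for more than a comparison of worst cases:
\begin{framed}
\noindent Is there any distribution on which Add-$\lambda$ smoothing beats weight decay, or early stopping, by more than a constant factor?
\end{framed}

Comparisons of this kind are known for least squares. There gradient descent is never worse than ridge regression by more than a constant factor, and it can be polynomially better \cite{ali,wu26}. We use the word \emph{dominate} in this sense, as in \cite{wu26}. For other losses, \cite{wu25} compares the gradient and ridge paths in parameter space, and \cite{paik} proves excess risk bounds of order $N^{-1/2}$ for both in generalized linear models. For discrete distributions, the purpose-built estimators of \cite{os,han} compete with all permutation-invariant estimators, and so with Add-$\lambda$. They do so up to an additive remainder, at best $\min\{N^{-2/3},p/N\}$ up to logarithms, which can far exceed the risk of Add-$\lambda$ itself. To our knowledge, neither estimator in \eqref{eq:def} has been compared with Add-$\lambda$ signal by signal.

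We show that the answer is no, with one exception: if the stopping time may not depend on the sample, Add-$\lambda$ can beat early stopping by a factor of order $\log\log p$, and by no more.

\subsection{Notation}
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. We write $\log_+=\max\{\log,0\}$, $\ell_p=\log(3+\log p)$, $v(A)=\sum_{j\in A}v_j$ and $H^2(v,v')=\sum_j(\sqrt{v_j}-\sqrt{v_j'})^2$. Recall that $H^2(v,v')$ is bounded, term by term, by both $\KL(v\|v')$ and $\|v-v'\|_1$. A symbol is \emph{seen} if $N_j\ge1$ and is a \emph{singleton} if $N_j=1$. There are $D$ seen symbols and $\Phi$ singletons.

\section{Main Results}

Let
\[
R^{\ad}(\lambda)=\E\KL(\beta^\star\|\widehat\beta^\lambda),\qquad
R^{\WD}(t)=\E\KL(\beta^\star\|\widehat\beta^{\WD}(t)),\qquad
R^{\GF}(t)=\E\KL(\beta^\star\|\widehat\beta^{\GF}(t)),
\]
where $t$ may depend on the sample. For either path in \eqref{eq:def}, put $Z(t)=\sum_je^{\theta_j(t)}$. Let $\theta_0(t)$ be the logit that a symbol of count zero would receive. It solves $\theta_0=-te^{\theta_0}/Z$ for weight decay, and $\theta_0'=-e^{\theta_0}/Z$, $\theta_0(0)=0$ for the flow. Set
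\[
\kappa(t)=pe^{\theta_0(t)}/Z(t),\qquad T(\eta)=\min\{t\ge0:\kappa(t)=\eta\}\quad(0<\eta<1).
\]
Thus each unseen symbol receives probability $\kappa(t)/p$. The function $\kappa$ is continuous, starts at $1$ and tends to $0$ (Section~\ref{sec:structure}). We use the following tunings.
\begin{center}
\renewcommand{\arraystretch}{2}
\begin{tabular}{c|c|c}
 & $\tau^{\WD}_\lambda$ & $\tau^{\GF}_\lambda$\\ \hline
$\lambda\le\frac1{2p}$ & $T(w)$ & $T(w)$\\
$\frac1{2p}<\lambda<\frac Np$ & $\frac{2N}{D}\sum_j\log\bigl(1+\frac{pN_j}{D}\bigr)$ & $\min\bigl\{N\bigl(2+\log(1+\frac pD)\bigr),\,T(\frac1{2N})\bigr\}$\\
$\lambda\ge\frac Np$ & $N\bigl(1-\frac N{2\lambda p}\bigr)^{-1}\log\bigl(1+\frac1{2\lambda}\bigr)$ & $\min\bigl\{N\log(1+\frac1\lambda),\,T(\frac1{2N})\bigr\}$
\end{tabular}
\end{center}
None of them involves $\beta^\star$. Our first result is proved in Section~\ref{sec:proof1}.

\begin{Theorem}\label{thm:1}
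For all $N\ge1$, $p\ge2$, $\beta^\star\in\Delta_p$ and $\lambda>0$,
\[
R^{\WD}(\tau_\lambda^{\WD})\lesssim R^{\ad}(\lambda)\qquad\text{and}\qquad R^{\GF}(\tau_\lambda^{\GF})\lesssim R^{\ad}(\lambda).
\]
\end{Theorem}

Since $\lambda$ is deterministic, it is natural to hold the two competitors to the same rule. Let $R^{\ad}_\star$, $R^{\WD}_\star$ and $R^{\GF}_\star$ be the infima of the three risks over deterministic $\lambda>0$ and $t\ge0$. The upper bounds below are proved in Section~\ref{sec:proof2} and the lower bound in Section~\ref{sec:lower}.

\begin{Theorem}\label{thm:2}
For all $N\ge1$, $p\ge2$ and $\beta^\star\in\Delta_p$,
\begin{equation}\label{eq:thm2}
R^{\WD}_\star\lesssim R^{\ad}_\star\qquad\text{and}\qquad
R^{\GF}_\star\lesssim R^{\ad}_\star+\ell_p\min\Bigl\{R^{\ad}_\star,\frac1N\Bigr\}.
\end{equation}
There is an absolute constant $p_0$ such that, for all $p\ge p_0$ and $N\ge16\log\log p$, some signal has $R^{\ad}_\star\lesssim1/N$ and $R^{\GF}_\star\gtrsim(\log\log p)/N$. Consequently, in this range,
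\[
\sup_{\beta^\star:\ R^{\ad}_\star>0}\ \frac{R^{\GF}_\star}{R^{\ad}_\star}\asymp\log\log p .
\]
\end{Theorem}

Both estimators in \eqref{eq:def} are nonlinear in $y$, and $Z$ couples all their coordinates. So neither the coordinatewise computation of \cite{shang} nor the spectral calculus of least squares applies to them. We instead reduce the coupling to the scalar $\kappa(t)$ and bound it from both sides, using a Lyapunov function in the case of the flow. We then compare the losses sample by sample and charge the remainders to the lower bound of \cite{shang}.

\section{Comments}
We discuss the mechanism behind the theorems, the failure of the reverse comparison, and the source of the factor $\log\log p$.

\subsection{Three paths from the uniform to the empirical distribution}

The geometric discussion in \cite{shang} uses the embedding $q\mapsto v=2\sqrt q$ of $\Delta_p$ into the sphere of radius $2$. On this sphere the gradient flow of the cross-entropy is $v_j'=2y_j/v_j-v_j/2$, that is, $q'=y-q$. This is a classical fact of information geometry \cite{fujiwara}. Started at $u$, the flow reaches the Add-$\lambda$ estimator at time $\log(1/w)$. Hence Add-$\lambda$ is itself an early-stopped gradient flow, and our theorems compare two parametrizations of one loss.

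Add-$\lambda$ takes the same fraction $w$ from every $y_j$ and spreads it uniformly. We show in Section~\ref{sec:structure} that both logit estimators have the form
\[
\widehat\beta_j=y_j-\psi_j+\frac\kappa p,\qquad 0\le\psi_j\le y_j,\qquad \kappa=\sum_j\psi_j .
\]
They too are discounting rules, but the discount $\psi_j$ need not be proportional to $y_j$. For weight decay it is logarithmic in $\widehat\beta_j$, as Chen and Rosenfeld \cite{chen} observed for Gaussian priors in maximum entropy models.

For the flow, consider the time $N(2+\log(1+p/D))$. Lemma~\ref{lem:tuning} shows that the total discount is then $O(D/N)$, while each singleton still gives up a constant fraction of its mass $1/N$. So $\kappa\gtrsim\Phi/N$, and $\Phi/N$ is the Good-Turing estimate of the missing mass \cite{good}. The flow protects unseen symbols with the mass of the singletons it has not finished fitting.

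\subsection{The comparison cannot be reversed}

A single discount rate cannot both preserve a large coordinate and flatten a noisy tail. The following proposition is proved in Section~\ref{sec:gap}.

\begin{Proposition}\label{prop:gap}
Let $N\ge2$, $p=N^2$, $\beta^\star_1=\frac12$ and $\beta^\star_j=\frac1{2(p-1)}$ for $j\ge2$. Then $R^{\ad}_\star\gtrsim1$, whereas $R^{\WD}(N)\lesssim1/N$ and $R^{\GF}(N)\lesssim1/N$.
\end{Proposition}

\paragraph{Zipf distributions.}
Let $\beta_j^\star\propto j^{-\alpha}$ with $\alpha>1$, and let $p=\lfloor N^\iota\rfloor$ with $\iota>0$. By \cite[Corollary 2]{shang}, for large $N$ the oracle value $\lambda=\min\{1,N^{1/\alpha}/p\}$ gives the rate $N^{\iota-1}$ if $\iota\le1/\alpha$, and $N^{1/\alpha-1}\log N$ otherwise. This value lies in the middle row of our table, where the tunings do not depend on $\lambda$. Both logit estimators therefore attain these rates without knowing $\alpha$. The idea of reserving a mass of order $D/N$ for unseen symbols comes from earlier smoothing rules \cite{ney,mourtada}.

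\subsection{The source of the factor \texorpdfstring{$\log\log p$}{log log p}}

The following description is informal; the proof is in Section~\ref{sec:lower}. Suppose that only two symbols are seen, the rarer one $i$ times. The flow fits that symbol near time $(N/i)\log p$. Earlier the symbol is badly underestimated. Later $\kappa$ falls well below $1/N$, which is too small if the missing mass is $1/N$. The good window is short and moves with $i$, so a deterministic time misses it with constant probability. Theorem~\ref{thm:1} avoids this by monitoring $\kappa$. Weight decay avoids it because its discounts vary slowly with $t$.

\section{Summary}
On every distribution, explicitly tuned weight decay and early stopping match any given Add-$\lambda$ estimator up to an absolute constant. With suitable tuning they can beat all Add-$\lambda$ estimators by a factor of order $N$. A deterministic stopping time costs at most an additive $O(\ell_p/N)$, and this order is attained.

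Two questions remain. We have treated the flow in continuous time, and it would be useful to know which step sizes of gradient descent preserve the theorems. It would also be interesting to find matching instance-specific bounds for $R^{\WD}(t)$ and $R^{\GF}(t)$ at every $t$.

\appendix

\section{Proof of Theorem~\ref{thm:1}}\label{sec:proof1}

Throughout the appendices $\beta=\beta^\star$, $b=\widehat\beta^\lambda$, $R=R^{\ad}(\lambda)$, and $q$ is one of the two logit estimators. We put
\[
M=\sum_j\beta_j\one_{\{N_j=0\}},\qquad S=\sum_j(1-\beta_j)\min\Bigl\{\beta_j,\frac1N\Bigr\},\qquad \nu=\frac N{\lambda p}.
\]
Two elementary tools, Lemmas~\ref{lem:kl} and~\ref{lem:sample}, are postponed to Section~\ref{sec:aux}.

\subsection{Structure of the two paths}\label{sec:structure}

In this subsection the sample is fixed. Weight decay satisfies $\theta=t(y-q)$ and the flow satisfies $\theta'=y-q$. In both cases $\sum_{j=1}^p\theta_j=0$, so $Z\ge p$. Since $\theta_0\le0$, we get $\kappa\le1$. Put $a=\kappa/p$. For $z\ge0$ define $\varphi(z,t)$ by
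\begin{equation}\label{eq:phi}
\varphi=t\bigl(z-a(e^\varphi-1)\bigr)\quad(\WD),\qquad
\partial_t\varphi=z-a(e^\varphi-1),\ \ \varphi(z,0)=0\quad(\GF).
\end{equation}
The solutions exist and are unique: the first equation is monotone in $\varphi$, and the second is linear in $e^{-\varphi}$. Subtracting the equations for $\theta_j$ and $\theta_0$ shows that $\varphi_j:=\varphi(y_j,t)$ equals $\theta_j-\theta_0$. Differentiating \eqref{eq:phi} in $z$ gives
\begin{equation}\label{eq:lip}
\varphi(0,t)=0,\qquad 0<\partial_z\varphi\le t\quad(t>0).
\end{equation}
Let $x_j=a(e^{\varphi_j}-1)\ge0$ and $\psi_j=y_j-x_j$. Then
\begin{equation}\label{eq:disc}
q_j=ae^{\varphi_j}=a+x_j=y_j-\psi_j+a,\qquad \sum_j\psi_j=\kappa .
\end{equation}
Unseen symbols have $\varphi_j=x_j=\psi_j=0$. Weight decay has $\varphi_j=t\psi_j$, and the flow has $\varphi_j'=\psi_j$.

\begin{Lemma}\label{lem:basic}
On both paths, $0\le\psi_j\le y_j$ and $\kappa\ge1/(2+t)$. For the flow, with $\gamma=\sum_jq_j\psi_j$,
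\[
\kappa'=-\gamma\kappa,\qquad \psi_j'=\gamma x_j-q_j\psi_j,\qquad \gamma\ge a .
\]
In particular, along the flow $\kappa$ decreases and each $\varphi_j$ is nondecreasing.
\end{Lemma}

\begin{proof}
The bound $\psi_j\le y_j$ is $x_j\ge0$. For weight decay with $t>0$ we have $\psi_j=\varphi_j/t\ge0$ and $\sum_j\varphi_j=t\kappa$. If $t\kappa\le1$, then $1-\kappa=\sum_jx_j\le a(e^{t\kappa}-1)\le\kappa$. Hence $\kappa\ge\min\{1/2,1/t\}$.

For the flow, let $r=y-q$ and $\delta=(\log Z)'=\sum_jq_jr_j=\gamma-a$. Then $(\log a)'=-a-\delta=-\gamma$, and so $x_j'=-\gamma x_j+q_j\psi_j$. This proves the two differential equations. The second is a linear system in $\psi$ with nonnegative off-diagonal coefficients $x_jq_k$. As $\psi(0)=y\ge0$, it follows that $\psi\ge0$. Then $\gamma\le\kappa$, so $(1/\kappa)'\le1$ and $\kappa\ge1/(1+t)$.

It remains to show that $\delta\ge0$. If $y=u$, then $\delta\equiv0$. Otherwise, $r_j'=q_j(\delta-r_j)$ gives $\delta(0)=0$ and $\delta'(0)=\|y-u\|_2^2/p>0$. Suppose that $\delta$ has a first positive zero $t_0$. Since $(r_je^{y_jt-\theta_j})'=e^{y_jt}\delta/Z$, the number $r_j(t_0)$ has the sign of $F(y_j)$, where
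\[
F(z)=z-\frac1p+\int_0^{t_0}e^{zs}\frac{\delta(s)}{Z(s)}\,\mathrm ds
\]
is strictly increasing. Thus $r(t_0)\ne0$. Moreover, $r_j(t_0)>0>r_k(t_0)$ implies $y_j>y_k$, and hence $q_j(t_0)>q_k(t_0)$ by \eqref{eq:lip}. As $\sum_jr_j=0$, this gives $\delta(t_0)>0$, a contradiction.
\end{proof}

\begin{Lemma}\label{lem:flow}
Let $y_{\min}$ be the smallest positive $y_j$ and let $B=D(1+\log(1+p/D))$. For $0\le s<t$ and $z>0$, the flow satisfies
\begin{align}
e^{-\varphi(z,t)}&\le e^{-z(t-s)}+\int_s^ta(s')e^{-z(t-s')}\,\mathrm ds'\le e^{-z(t-s)}+\frac{a(s)}z,\label{eq:F1}\\
\kappa(t)&\le\frac D{t-s}\Bigl[1+\log\Bigl(1+\frac pDe^{-\varphi(y_{\min},s)}\Bigr)\Bigr],\quad\text{in particular}\quad\kappa(t)\le\frac Bt,\label{eq:F2}\\
\psi_j(t)&\ge\tfrac12\,y_j\,e^{\varphi_j(t)-ty_j}.\label{eq:F3}
\end{align}
\end{Lemma}

\begin{proof}
The function $h=e^{-\varphi(z,\cdot)}\le1$ satisfies $h'=a(1-h)-zh\le a-zh$, and $a$ decreases. This gives \eqref{eq:F1}.

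For \eqref{eq:F2}, let
\[
\Gamma=\sum_{j\text{ seen}}\log\frac{y_j+a}{q_j}=\sum_{j\text{ seen}}\log\Bigl(1+\frac{\psi_j}{q_j}\Bigr),\qquad
\Gamma_0=D\log\Bigl(1+\frac pDe^{-\varphi(y_{\min},s)}\Bigr).
\]
After time $s$, every seen symbol has $q_j\ge ae^{\varphi(y_{\min},s)}$. Since $\sum_j\psi_j=pa$, Jensen's inequality gives $0\le\Gamma\le\Gamma_0$. Also $(\log q_j)'=\psi_j-\gamma$ and $a'\le0$, so $\Gamma'\le D\gamma-\kappa$. Therefore
\[
\Bigl(\frac{\Gamma_0+D-\Gamma}\kappa\Bigr)'=\frac{-\Gamma'+(\Gamma_0+D-\Gamma)\gamma}\kappa\ge1 .
\]
Integrating over $[s,t]$ yields $(\Gamma_0+D)/\kappa(t)\ge t-s$.

For \eqref{eq:F3}, note that $ty_j-\varphi_j(t)=\int_0^tx_j\ge0$, so we may assume $\psi_j(t)<y_j/2$. Whenever $\psi_j\le y_j/2$ we have $x_j\ge\psi_j$, and then $\gamma\ge a$ gives $\psi_j'=\gamma x_j-a\psi_j-x_j\psi_j\ge-x_j\psi_j$. Integrate this from the last time before $t$ at which $\psi_j=y_j/2$.
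\end{proof}

By \eqref{eq:F2}, $\kappa\to0$ along the flow. The same holds for weight decay, because $t\kappa=\sum_j\varphi_j\le p\log(1/a)\le p\log(p(2+t))$.

\subsection{Lower bounds for the Add-\texorpdfstring{$\lambda$}{lambda} estimator}

We use two known results. By \cite[Remark 1 and Lemma 1]{shang},
\begin{equation}\label{eq:shang}
\frac1{14}\sum_jV_j\le R-\KL(\beta\|\E b)\le12\sum_jV_j,
\end{equation}
where
\[
V_j=\frac{N\beta_j^2(1-\beta_j)}{(N\beta_j+\lambda)(N\beta_j+\lambda+1)}+\one_{\{\lambda<1\}}\beta_j(1-\beta_j)^N\log\Bigl(1+\frac{N\beta_j}\lambda\Bigr).
\]
The Laplace estimator satisfies $R^{\ad}(1)\le\log(1+\frac{p-1}{N+1})\le p/N$; see \cite{mourtada}.

\begin{Lemma}\label{lem:add}
If $\lambda\le N/p$, then $R\gtrsim S+\min\{\lambda,1\}\,p/N$. If $\lambda\ge N/p$, then $R\gtrsim H^2(\beta,u)+\nu/(1+\lambda)$, and
\begin{equation}\label{eq:reduce}
R^{\ad}(\lambda_0)\le R+1,\qquad\text{where }\lambda_0=\min\{1,N/p\}.
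\end{equation}
\end{Lemma}

\begin{proof}
Since $d(r,s)\ge(r-s)^2/(2r+2s)$,
\begin{equation}\label{eq:bias}
d(\beta_j,\E b_j)\ge\frac{w^2(\beta_j-1/p)^2}{4\beta_j+2w/p}.
\end{equation}

Let $\lambda\le N/p$, so that $\lambda/(2N)\le w/p\le\lambda/N$. If $N\beta_j\le\lambda/2$, then $\beta_j\le1/(2p)$ and \eqref{eq:bias} is at least $\lambda/(64N)$. If $N\beta_j>\lambda/2$, then $V_j\gtrsim(1-\beta_j)\min\{\beta_j,1/N\}$. In both cases
\[
d(\beta_j,\E b_j)+V_j\gtrsim(1-\beta_j)\Bigl(\min\Bigl\{\beta_j,\frac1N\Bigr\}+\frac{\min\{\lambda,1\}}N\Bigr).
\]
Summing over $j$ proves the first claim.

Let $\lambda\ge N/p$, so that $w\ge1/2$ and $\nu\le1$. Then \eqref{eq:bias} is at least $(\sqrt{\beta_j}-p^{-1/2})^2/16$, which gives $R\gtrsim H^2(\beta,u)$. If $|p\beta_j-1|\ge1/2$, this term is $\gtrsim1/p$. Otherwise $\beta_j\le3/4$ and $N\beta_j\le3\lambda/2$, so $V_j\gtrsim\nu/(p(1+\lambda))$. Summing gives $R\gtrsim\nu/(1+\lambda)$.

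Finally, if $N\le p$, then $\widehat\beta^{\lambda_0}=(y+u)/2\ge b/2$, so $R^{\ad}(\lambda_0)\le R+\log2$. If $N>p$, then $R^{\ad}(\lambda_0)\le p/N\le1$.
\end{proof}

\subsection{Light smoothing: \texorpdfstring{$\lambda<N/p$}{lambda < N/p}}

Let $\Lambda=\max_jpy_je^{-\varphi_j}=\kappa\max_j(y_j/q_j)$.

\begin{Lemma}\label{lem:master}
Let $\lambda\le\lambda_0$. Then $S+w\lesssim R$. Moreover, on both paths and for any sample-dependent $t$,
\[
\E\KL(\beta\|q)\lesssim R+\E[\kappa+\Lambda]+\E\bigl[M\log_+(w/\kappa)\bigr].
\]
\end{Lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lem:add} and $w\le\lambda p/N$. For the second, apply \eqref{eq:compare} with $K=4$. By \eqref{eq:disc}, $\|b-q\|_1\le\|b-y\|_1+\|y-q\|_1\le2w+2\kappa$. Hence $H^2(\beta,q)\le2\KL(\beta\|b)+4w+4\kappa$.

It remains to bound $\sum_j\beta_j\log_+(b_j/(4q_j))$. The unseen symbols contribute at most $M\log_+(w/\kappa)$. A seen symbol has $b_j\le2y_j$, because $w/p\le1/N$. It therefore contributes nothing if $\psi_j\le y_j/2$. The set $U$ of the other seen symbols satisfies $b(U)\le2y(U)\le4\kappa$, and $b_j/(4q_j)\le\Lambda/\kappa$ on $U$. By \eqref{eq:fenchel}, it contributes at most $\KL(\beta\|b)+4\Lambda$.
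\end{proof}

\begin{Lemma}\label{lem:tuning}
The following hold for every sample.
\begin{enumerate}
\item On both paths, if $\kappa\le1/(2N)$, then $q_j\ge y_j/2$ for all $j$, and $\Lambda\le2\kappa$.
\item Let $\sigma>0$, $g(k)=\log(1+\frac{pk}{N\sigma})$, $G=\sum_jg(N_j)$ and $t\ge2Ng(1)$. Then weight decay satisfies
\[
\min\{\sigma/2,\,G/t\}\le\kappa\le\max\{\sigma,\,G/t\},\qquad\Lambda\le\max\{\sigma,2\kappa\}.
\]
\item Let $1\le n\le p$, $L=2+\log(1+p/n)$ and $\rho=1+B/(nL)$. Then the flow satisfies
\[
\kappa+\Lambda\le\frac{4\rho nL}t\quad\text{for }t\ge NL,\qquad\qquad\kappa\ge\frac\Phi{12e^2\rho N}\quad\text{for }t\le NL .
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
\emph{1.} Each seen symbol has $\psi_j\le\kappa\le y_j/2$.

\emph{2.} We have $\varphi_j=\log(1+px_j/\kappa)$, $x_j\le y_j$ and $t\kappa=\sum_j\varphi_j$. So $\kappa\ge\sigma$ implies $t\kappa\le G$. Next, for each $j$, either $x_j\ge y_j/2$, or $\varphi_j=t\psi_j\ge ty_j/2\ge N_jg(1)\ge g(N_j)$. In both cases
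\[
\varphi_j\ge\log\Bigl(1+\frac{py_j}{\max\{\sigma,2\kappa\}}\Bigr).
\]
This bounds $\Lambda$. It also shows that $\kappa\le\sigma/2$ implies $t\kappa\ge G$.

\emph{3.} Write $t=kNL$ with $k\ge1$. For a seen symbol, \eqref{eq:F1} gives
\[
py_je^{-\varphi_j}\le py_je^{-y_j(t-N)}+\int_N^t\kappa(s)\,y_je^{-y_j(t-s)}\,\mathrm ds .
\]
As $t-N\ge N$, the first term decreases in $y_j\ge1/N$. Since $kL\ge L-1+k$, it is at most $(p/N)e^{2-L-k}\le n/(Nk)=nL/t$. In the integral, \eqref{eq:F2} gives $\kappa(s)\le\frac{\rho nL}t\bigl(1+\frac{t-s}N\bigr)$. The integral is therefore at most $\frac{\rho nL}t\bigl(1+\frac1{Ny_j}\bigr)\le\frac{2\rho nL}t$. Thus $\Lambda\le3\rho nL/t$, and $\kappa\le\rho nL/t$.

At $t=NL$, a singleton has $e^{\varphi_j}\ge p/(N\Lambda)\ge p/(3\rho n)$ and $e^{ty_j}=e^L\le2e^2p/n$. By \eqref{eq:F3}, $\psi_j\ge1/(12e^2\rho N)$. Sum over the singletons and recall that $\kappa$ decreases.
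\end{proof}

We can now prove Theorem~\ref{thm:1} for $\lambda<N/p$.

If $\lambda\le1/(2p)$, then $\kappa=w\le1/(2N)$ and $\Lambda\le2w$ at the parameter $T(w)$. Lemma~\ref{lem:master} gives the result.

Let $1/(2p)<\lambda<N/p$. In this range the tunings do not depend on $\lambda$. If $\lambda>1$, then $R^{\ad}(1)\le p/N\lesssim R$, so we may assume $\lambda\le1$. Lemma~\ref{lem:add} gives $R\gtrsim S+1/N$. Both tunings satisfy
\[
\kappa+\Lambda\lesssim D/N\qquad\text{and}\qquad\kappa\gtrsim(\Phi+1)/N .
\]
For weight decay, use item~2 of Lemma~\ref{lem:tuning} with $\sigma=D/N$. Here $t=2NG/D\ge2Ng(1)$, and we get $\sigma/2\le\kappa\le\sigma$. For the flow, use item~3 with $n=D$, for which $\rho\le2$, together with $\kappa\ge1/(2N)$. If the flow is stopped at $T(\frac1{2N})$, the upper bound comes from item~1 instead.

Lemma~\ref{lem:sample} now gives $\E[\kappa+\Lambda]\lesssim S+1/N$ and $\E[M\log_+(w/\kappa)]\le w\,\E[M/\kappa]\lesssim w$. Lemma~\ref{lem:master} concludes.

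\subsection{Heavy smoothing: \texorpdfstring{$\lambda\ge N/p$}{lambda >= N/p}}\label{sec:heavy}

We treat three estimators together: the two of Theorem~\ref{thm:1} and, for later use, the flow at the deterministic time $t_\lambda=N\log(1+1/\lambda)$. Each has parameter $t\le N/\lambda\le p$.

\begin{Lemma}\label{lem:heavy}
All three estimators satisfy $b_j\le3q_j/\kappa$ for every $j$, and $x_j\le1/(\lambda p)$ for every singleton. The first two satisfy $\kappa\ge(\Phi+1)/(12N)$. The third satisfies $\log(1/\kappa)\le\log N+\ell_p$.
\end{Lemma}

\begin{proof}
Since $b_j\le(1+N_j/\lambda)/p$ and $\varphi_j\ge0$, the bound $b_j\le3q_j/\kappa$ holds as soon as $e^{\varphi_j}\ge N_j/(2\lambda)$.

For weight decay, $\zeta=e^{\varphi_j}-1$ solves $\log(1+\zeta)+ta\zeta=ty_j$. At $\zeta=N_j/(2\lambda)$, the left side is at most
\[
N_j\log\Bigl(1+\frac1{2\lambda}\Bigr)+\frac{tN_j}{2\lambda p}=ty_j\Bigl(1-\frac\nu2\Bigr)+ty_j\frac\nu2=ty_j .
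\]
Hence $e^{\varphi_j}\ge1+N_j/(2\lambda)$, and each seen symbol has $\psi_j=\varphi_j/t\ge(1-\nu/2)/N$. This gives $\kappa\ge D/(2N)$, and $x_j\le\nu/(2N)$ for singletons.

For the flow at time $t_\lambda$, \eqref{eq:F1} gives $e^{-\varphi_j}\le(1+1/\lambda)^{-N_j}+1/(py_j)\le2\lambda/N_j$ for seen symbols. In particular $e^{\varphi_j}\ge(1+1/\lambda)/3$ for singletons, so \eqref{eq:F3} gives $\kappa(t_\lambda)\ge\Phi/(6N)$. Also $1/\kappa(t_\lambda)\le2+t_\lambda\le N(3+\log p)$. At all times $t\le t_\lambda$, singletons have $x_j\le(e^{t/N}-1)/p\le1/(\lambda p)$.

At time $\tau^{\GF}_\lambda$ we thus have $\kappa\ge\max\{\frac1{2N},\frac\Phi{6N}\}$. If $\tau^{\GF}_\lambda<t_\lambda$, then $\kappa=1/(2N)$, and item~1 of Lemma~\ref{lem:tuning} gives $q_j\ge\kappa\max\{y_j,1/p\}\ge\kappa b_j$.
\end{proof}

Let $\varepsilon\in(0,1)$ be a sufficiently small absolute constant.

\paragraph{The case $R\le\varepsilon$.}
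Let $A=\{j:\beta_j>2/p\}$. Then $|A|/p\le\beta(A)\lesssim H^2(\beta,u)\lesssim R$. We construct a random variable $Y\ge0$ and an event $\mathcal E$ such that, for all three estimators,
\begin{equation}\label{eq:goal}
\E H^2(q,u)+\E Y\lesssim R,\qquad\bP(\mathcal E)\lesssim R/N,\qquad 1/\kappa\le13(1+Y)\ \text{ outside }\mathcal E .
\end{equation}
\begin{enumerate}
\item Suppose $\lambda\le1$, so that $N/p\le\nu\lesssim R$. Let $W=y(A)+\sum_{j\notin A}y_j\one_{\{N_j\ge2\}}$. For integers $k\ge2$ we have $k\le k(k-1)$ and $k^2\le2k(k-1)$. Moreover $\sum_{j\notin A}\E[N_j(N_j-1)]\le2N^2/p$. With item~3 of Lemma~\ref{lem:sample}, this gives
\[
\E W\le\beta(A)+2N/p\lesssim R,\qquad\Var W\le\beta(A)/N+4/p\lesssim R/N .
\]
By Lemma~\ref{lem:heavy} and $x_j\le y_j$, we have $1-\kappa=\sum_jx_j\le\nu+W$. Since $q=\kappa u+x$, it follows that $H^2(q,u)\le2(\nu+W)$. For $\varepsilon$ small, $\nu\le1/4$ and $\E W\le1/8$. By Chebyshev's inequality, \eqref{eq:goal} holds with $Y=0$ and $\mathcal E=\{W>1/4\}$.

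\item Suppose $\lambda>1$, so that $\nu/\lambda\lesssim R$. Let
\[
Y=\frac1p\sum_{j\notin A}\bigl(e^{N_j/(2\lambda)}-e^{\nu/2}\bigr)^2,\qquad\mathcal E=\{y(A)>1/2\}.
\]
For $\varepsilon$ small, Chebyshev's inequality gives $\bP(\mathcal E)\lesssim\beta(A)/N\lesssim R/N$. For $j\notin A$, put $\xi_j=(N_j-N\beta_j)/(2\lambda)$. As $N\beta_j/(2\lambda)=\nu p\beta_j/2\le1$,
\[
|e^{N_j/(2\lambda)}-e^{\nu/2}|\le e|e^{\xi_j}-1|+e|p\beta_j-1| .
\]
Since $\E e^{\xi_j}\ge1$, the binomial moment generating function gives
\[
\E(e^{\xi_j}-1)^2\le\E e^{2\xi_j}-1\le e^{N\beta_j/\lambda^2}-1\lesssim\nu/\lambda .
\]
Also $p^{-1}\sum_{j\notin A}(p\beta_j-1)^2\lesssim H^2(\beta,u)$. Hence $\E Y\lesssim R$.

Let $f(z)=e^{\varphi(z,t)/2}$. By \eqref{eq:lip} and $t\le N/\lambda$, we have $0\le f'(z)\le\frac{\mathrm d}{\mathrm dz}e^{Nz/(2\lambda)}$. Thus $f(1/p)^2\le e$ and $\sum_{j\notin A}(f(y_j)-f(1/p))^2\le pY$. Now
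\[
H^2(q,u)\le2\bigl(1-\langle\sqrt q,\sqrt u\rangle^2\bigr)=2\min_c\sum_j(\sqrt{q_j}-c)^2\le2Y+2y(A)+8|A|/p ,
\]
where we took $c=\sqrt a\,f(1/p)$ and used $q_j\le y_j+a$ on $A$. So $\E H^2(q,u)\lesssim R$. Finally,
\[
1=\sum_jq_j\le y(A)+a|A|+a\sum_{j\notin A}f(y_j)^2\le y(A)+\kappa(1+2e+2Y),
\]
which gives the last part of \eqref{eq:goal}.
\end{enumerate}
Apply \eqref{eq:compare} with $K=39$ and $H^2(\beta,q)\le2H^2(\beta,u)+2H^2(q,u)$. By Lemma~\ref{lem:heavy}, the last sum in \eqref{eq:compare} is at most $\log_+(1/(13\kappa))$, which is at most $Y$ outside $\mathcal E$. Hence
\[
\E\KL(\beta\|q)\lesssim R+\E[\one_{\mathcal E}\log(1/\kappa)].
\]
For the first two estimators, the last term is $\lesssim(R/N)\log(12N)\lesssim R$. For the third we obtain
\begin{equation}\label{eq:tlambda}
R^{\GF}(t_\lambda)\lesssim R+\ell_pR/N\le R+\ell_p\min\{R,1/N\}.
\end{equation}

\paragraph{The case $R>\varepsilon$.}
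It suffices to show that the first two estimators have risk $\lesssim R+1$. Let $U=\{j\text{ seen}:\psi_j\ge y_j/6\}$. Every seen symbol with $y_j\le1/p$ belongs to $U$. For the flow this follows from \eqref{eq:F3} and $ty_j\le1$. For weight decay, $\varphi_j\le1$ gives $x_j\le(e-1)\varphi_j/p\le(e-1)\psi_j$. So seen symbols outside $U$ satisfy $b_j\le y_j\le2q_j$. By \eqref{eq:compare} with $K=3$, $H^2\le2$ and Lemma~\ref{lem:heavy},
\[
\KL(\beta\|q)\lesssim\KL(\beta\|b)+1+(\beta(U)+M)\log(1/\kappa).
\]
Let $b^0=\widehat\beta^{\lambda_0}$. Then $b^0(U)\le2y(U)\le12\kappa$, so \eqref{eq:fenchel} gives $\beta(U)\log(1/\kappa)\le\KL(\beta\|b^0)+12$. By \eqref{eq:reduce}, this has expectation at most $R+13$. Lemmas~\ref{lem:heavy} and~\ref{lem:sample} give $\E[M\log(1/\kappa)]\le\E[M/\kappa]\le12$. This completes the proof of Theorem~\ref{thm:1}. \qed

\section{Proof of the upper bounds in Theorem~\ref{thm:2}}\label{sec:proof2}

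If $S=0$, then $\beta$ is a vertex of $\Delta_p$, $y=\beta$, and $\|q-y\|_1\le2\kappa\to0$. Both infima then vanish, so assume $S>0$.

Fix $\lambda>0$. It suffices to find deterministic parameters with risks $\lesssim R$ for weight decay and $\lesssim R+\ell_p\min\{R,1/N\}$ for the flow. If $\lambda\ge N/p$ and $R\le\varepsilon$, we use $\tau^{\WD}_\lambda$, which is deterministic, and \eqref{eq:tlambda}. If $\lambda\ge N/p$ and $R>\varepsilon$, or if $1<\lambda<N/p$, then $R^{\ad}(\lambda_0)\lesssim R$ by Lemma~\ref{lem:add}. We may therefore assume $\lambda\le\lambda_0$, and it remains to bound the two expectations in Lemma~\ref{lem:master}. The unseen symbols have $b$-mass at most $w$, so \eqref{eq:fenchel} gives
\begin{equation}\label{eq:MX}
\E[M\log_+X]\le R+w\,\E X\qquad\text{for every random variable }X>0 .
\end{equation}

\paragraph{Weight decay.}
Use item~2 of Lemma~\ref{lem:tuning} with $\sigma=S$ and $t=4\,\E G/S$. This is allowed, since $\E G\ge g(1)\,\E D\ge g(1)NS/2$. We get $\E[\kappa+\Lambda]\lesssim S$ and $S/\kappa\le2+4(\E G)/G$.

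The function $g$ is increasing and subadditive. Hence $G\ge g(N)$, and $\Var G\le g(N)\,\E G$ by Lemma~\ref{lem:sample}. Chebyshev's inequality gives
\[
\E\Bigl[\frac{\E G}G\Bigr]\le2+\frac{\E G}{g(N)}\,\bP\Bigl(G<\frac{\E G}2\Bigr)\le6 .
\]
By $\E M\le S$ and \eqref{eq:MX},
\[
\E[M\log_+(w/\kappa)]\le S\log_+(w/S)+\E[M\log_+(S/\kappa)]\lesssim R+w\lesssim R .
\]

\paragraph{Gradient flow.}
Use item~3 of Lemma~\ref{lem:tuning} with $n=\max\{1,NS\}\le p$ and $t=nL/S\ge NL$. Note that $\log L\le\ell_p$. The quantity $B$ is concave and increasing in $D$, and $\E D\le2n$. So $\E B\le2nL$ and $\E\rho\le3$. This gives $\E[\kappa+\Lambda]\le12S$.

If $NS<1$, then $1/\kappa\le2+t\le2L/S$. Therefore
\[
\E[M\log_+(w/\kappa)]\le S(2w/S+\ell_p)=2w+\ell_p\min\{S,1/N\}.
\]
If $NS\ge1$, then $t=NL$. On $\{\Phi\ge1\}$ we use $\kappa\ge\Phi/(12e^2\rho N)$, and on $\{\Phi=0\}$ we use $1/\kappa\le2NL$. Together these give
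\[
\log_+\frac w\kappa\le\frac{2wN}{\Phi+1}+\log(12e^2\rho)+\ell_p\one_{\{\Phi=0\}} .
\]
By Lemma~\ref{lem:sample}, $\E[M/(\Phi+1)]\le1/N$ and $\E[M\one_{\{\Phi=0\}}]\le\min\{S,1/N\}$. With \eqref{eq:MX},
\[
\E[M\log_+(w/\kappa)]\lesssim R+w+\ell_p\min\{S,1/N\}.
\]
Since $S+w\lesssim R$, this proves \eqref{eq:thm2}. \qed

\section{Calculations for the examples}

\subsection{The lower bound in Theorem~\ref{thm:2}}\label{sec:lower}

In this subsection $L=\log p$ is larger than a suitable absolute constant, $k=2\log L$ and $N\ge8k$. Let
\[
\beta_1=1-\frac{k+1}N,\qquad\beta_2=\frac kN,\qquad\beta_j=\frac1{N(p-2)}\quad(j\ge3).
\]

\paragraph{The Add-$\lambda$ estimator.}
Take $\lambda=1/p$ in \eqref{eq:shang}. Since $\E b\ge\frac N{N+1}\beta$, we have $\KL(\beta\|\E b)\le1/N$. Also
\[
V_j\le\min\{\beta_j,1/N\}+\beta_je^{-N\beta_j}\log(1+pN\beta_j).
\]
The terms with $j\ge3$ sum to $O(1/N)$. For $j\le2$, put $z=N\beta_j\ge k$. Then $\log(1+pz)\le L+z\le e^{z/2}+z$, so $V_j\lesssim1/N$. Hence $R^{\ad}_\star\lesssim1/N$.

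\paragraph{The flow.}
Fix $t\ge0$. The event $\mathcal A=\{N_1+N_2=N\}$ has probability $(1-1/N)^N\ge1/4$. Given $\mathcal A$, the count $N_2$ is binomial with mean at most $2k$ and variance at least $k/2$. So it exceeds $4k$ with probability at most $1/2$, and each of its atoms has probability $O(k^{-1/2})\le1/4$.

At most one integer $i\in[0,4k]$ satisfies $|ti/N-L|\le\sqrt L$. Indeed, two such integers would force $t/N\le2\sqrt L$, and then $ti/N\le8k\sqrt L<L-\sqrt L$. Hence the event
\[
\mathcal A\cap\{N_2\le4k\}\cap\{|ty_2-L|>\sqrt L\}
\]
has probability at least $1/16$. We show that $\KL(\beta\|q)\gtrsim(\log L)/N$ on it. The symbols $j\ge3$ are unseen, so
\begin{equation}\label{eq:tail}
\sum_{j\ge3}d(\beta_j,q_j)=\frac{m-1-\log m}N,\qquad m=N(p-2)a\in[N\kappa/2,\,N\kappa].
\end{equation}
\begin{enumerate}
\item Suppose $ty_2<L-\sqrt L$. If $\kappa\ge L/N$, then \eqref{eq:tail} is $\gtrsim L/N$. Otherwise \eqref{eq:lip} gives $q_2\le(\kappa/p)e^{ty_2}\le(L/N)e^{-\sqrt L}$, and so $d(\beta_2,q_2)\ge\frac kN(\sqrt L-\log L-1)$.

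\item Suppose $ty_2>L+\sqrt L$. Then $D=2$, $y_{\min}=y_2$ and $B\lesssim L$. By \eqref{eq:F1} on the interval $[1/y_2,L/y_2]$, and then \eqref{eq:F2},
\[
pe^{-\varphi(y_2,L/y_2)}\le e+\frac{\kappa(1/y_2)}{y_2}\le e+B\lesssim L .
\]
A second application of \eqref{eq:F2}, with $s=L/y_2$, gives
\[
\kappa(t)\lesssim\frac{\log L}{t-L/y_2}\le\frac{y_2\log L}{\sqrt L}\lesssim\frac{(\log L)^2}{N\sqrt L}.
\]
So \eqref{eq:tail} is $\gtrsim(\log L)/N$.
\end{enumerate}
As $t$ was arbitrary, $R^{\GF}_\star\gtrsim(\log\log p)/N$. \qed

\subsection{Proof of Proposition~\ref{prop:gap}}\label{sec:gap}

Here $S\gtrsim1$ and $H^2(\beta,u)\gtrsim1$, so $R^{\ad}_\star\gtrsim1$ by Lemma~\ref{lem:add}. For either path at $t=N$, the chain rule gives
\[
2\KL(\beta\|q)=-\log\bigl(4q_1(1-q_1)\bigr)+\Bigl[\log\Bigl(\frac1{p-1}\sum_{j\ge2}e^{\varphi_j}\Bigr)-\frac1{p-1}\sum_{j\ge2}\varphi_j\Bigr].
\]
By \eqref{eq:lip}, $0\le\varphi_j\le N_j$. The bracket therefore has expectation at most $\E e^{N_2}-1\lesssim1/N$.

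For the first term, let $\mu=\max_{j\ge2}y_j$. We claim that $\psi_1\le\mu+\varphi_1/N$. For weight decay, $\psi_1=\varphi_1/N$. For the flow, $\gamma$ is an average of the $\psi_j$, and $\psi_j\le\mu$ for $j\ge2$. Hence $\psi_1'\le q_1(\gamma-\psi_1)\le0$ whenever $\psi_1\ge\mu$. So if $\psi_1(N)>\mu$, then $\psi_1\ge\psi_1(N)$ on $[0,N]$, and $\varphi_1(N)\ge N\psi_1(N)$. This proves the claim.

By Lemma~\ref{lem:basic}, $\varphi_1\le\log(1/a)\lesssim\log N$. Thus $X=|q_1-1/2|$ satisfies $X\lesssim|y_1-1/2|+\mu+(\log N)/N$. Since $\E\mu^4\le\sum_{j\ge2}\E y_j^4\lesssim N^{-3}$, we get $\E X^4\lesssim N^{-2}$. Both $q_1$ and $1-q_1$ are at least $a$. Splitting according to whether $X\le1/4$ gives $-\log(4q_1(1-q_1))\lesssim X^2+X^4\log N$, which has expectation $O(1/N)$. \qed

\section{Auxiliary lemmas}\label{sec:aux}

\begin{Lemma}\label{lem:kl}
Let $\beta,b,q\in\Delta_p$, with $b$ and $q$ positive. For $K\ge1$, $X>0$ and any set $U$ of symbols,
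\begin{align}
\KL(\beta\|q)&\le\KL(\beta\|b)+(9+4\log K)H^2(\beta,q)+\sum_j\beta_j\log_+\frac{b_j}{Kq_j},\label{eq:compare}\\
\beta(U)\log_+X&\le\KL(\beta\|b)+b(U)X.\label{eq:fenchel}
\end{align}
\end{Lemma}

\begin{proof}
Let $h_j=(\sqrt{\beta_j}-\sqrt{q_j})^2$. If $\beta_j\le4q_j$, then $d(\beta_j,q_j)\le(\beta_j-q_j)^2/q_j\le9h_j$. Otherwise $q_j\le h_j$ and $\beta_j\le4h_j$, and we use
\[
d(\beta_j,q_j)\le d(\beta_j,b_j)+q_j+\beta_j\log K+\beta_j\log_+\frac{b_j}{Kq_j}.
\]
This proves \eqref{eq:compare}. Inequality \eqref{eq:fenchel} is the usual Fenchel inequality for the entropy. It follows by summing $0\le d(\beta_j,Xb_j)=d(\beta_j,b_j)-\beta_j\log X+b_j(X-1)$ over $j\in U$.
\end{proof}

\begin{Lemma}\label{lem:sample}
The following hold for every signal.
\begin{enumerate}
\item $\E M\le S\le p/N$ and $NS/2\le\E D\le NS+1$.
\item $\E[M/(\Phi+1)]\le1/(N+1)$.
\item $\Var\sum_jf_j(N_j)\le\sum_j\Var f_j(N_j)$ for all nondecreasing functions $f_j$.
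\end{enumerate}
\end{Lemma}

\begin{proof}
\emph{1.} We have $\beta_j(1-\beta_j)^{N-1}=\bP(N_j=1)/N\le\min\{\beta_j,1/N\}$, which bounds $\E M$. With $m_j=\min\{N\beta_j,1\}$, we have $m_j/2\le\bP(N_j\ge1)\le m_j$ and $NS\le\sum_jm_j\le NS+1$.

\emph{2.} We use the exchangeability argument behind the Good-Turing estimator. Add one more draw, and let $\Phi^+$ be the number of singletons of the enlarged sample. The new draw was previously unseen exactly when it is a singleton of the enlarged sample, and in that case $\Phi^+=\Phi+1$. By exchangeability, $\E[M/(\Phi+1)]=\bP(\Phi^+\ge1)/(N+1)$.

\emph{3.} Multinomial counts are negatively associated \cite{joag}, so all the covariances are nonpositive.
\end{proof}

\end{document}
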